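# Exact rates and limiting directions for definable time-dependent gradient systems and split hierarchical minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(t,x)$, $x\in\mathbb R^n$, be a $C^1$ function definable in an o-minimal structure. We prove that every nonvanishing solution of $\dot x=-\nabla F(t,x)$ on a half-line has the form $R(t)(u+o(1))$, where $u$ is a unit vector and $R$ is definable in the Pfaffian closure of the structure. No convexity, boundedness or decay of the time dependence is assumed. This is a time-dependent form of Thom's gradient conjecture, with an exact rate. We apply it to an explicit iteration for the split hierarchical variational inequality problem in finite dimensions, when the constraints are consistent and the operators are Lipschitz gradients of definable functions. The iterates become constant, converge, or escape to infinity. In the last two cases they have an exact rate and a limiting direction.

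**MSC:** 34D05; 03C64; 47J25; 49J40; 65K10

**Keywords:** split hierarchical variational inequality problem; nonautonomous gradient system; gradient conjecture; o-minimal structure; Pfaffian closure

## 1 Introduction

Split problems go back to Censor and Elfving [1], who looked for a point of one convex set whose image under a linear operator $A$ lies in another. Censor, Gibali and Reich [2] replaced the two sets by solution sets of variational inequalities. Ansari, Nimana and Petrot [3] combined this model with variational inequalities over fixed point sets [4]. Given nonexpansive operators $T,S$ and operators $f,h$, their *split hierarchical variational inequality problem* (SHVIP) asks for $x^*\in\operatorname{Fix}(T)$ with $Ax^*\in\operatorname{Fix}(S)$ such that

$$\langle f(x^*),x-x^*\rangle\ge0\quad\forall x\in\operatorname{Fix}(T),\qquad \langle h(Ax^*),y-Ax^*\rangle\ge0\quad\forall y\in\operatorname{Fix}(S).\tag{1.1}$$

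They proposed an iteration in which $f$ and $h$ enter with vanishing weights $\alpha_k$ and $\beta_k$. Their convergence theorem [3, Theorem 3.3] makes several assumptions on the generated sequence. One is $\|x_{k+1}-x_k\|=o(\alpha_k)$ with $\sum\alpha_k<\infty$, so finite length is assumed in advance. They also suggested dropping monotonicity and convexity in finite dimensions [3, Remark 3.4 and Section 4.1]. This raises the question of what a method with vanishing weights does when neither convexity nor any property of its iterates is assumed.

When the operators are gradients, the basic model for such methods is

$$\dot x(t)=-\nabla F(t,x(t)).\tag{1.2}$$

For convex or monotone data, convergence is usually obtained from a summability condition linking the weights to the geometry of the lower level; see [5–7]. Without convexity, the classical results [8, 9] require the time-dependent part to decay at an integrable rate, whereas hierarchical selection uses nonintegrable weights. A recent convergence result for variable smoothing methods is given in [10].

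On the other hand, much more is known for one fixed potential that is analytic or definable in an o-minimal structure. Bounded trajectories have finite length by theorems of Łojasiewicz and Kurdyka [11], and the same holds for definable sweeping processes [12]. Thom's gradient conjecture says that a convergent trajectory has a limiting secant. Kurdyka, Mostowski and Parusiński [13] proved it for analytic functions. Kurdyka and Parusiński [14] proved it in polynomially bounded structures, and in all o-minimal structures in the plane. Recent preprints treat spherical length for definable potentials, including at infinity [15], and non-oscillation [16, 17]. In the autonomous setting the potential decreases along trajectories, and this fails for (1.2).

The aim of this paper is to determine the leading asymptotic term of solutions of (1.2) in $\mathbb R^n$, for $C^1$ potentials definable in an arbitrary o-minimal structure. We show that every nonvanishing solution on a half-line satisfies

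$$x(t)=R(t)\,(u+o(1)),\qquad\|u\|=1,$$

with $R$ definable in the Pfaffian closure. The solution may tend to zero or be unbounded, and $F(t,\cdot)$ need not have a limit. The theorem tolerates relative errors bounded by an integrable definable function. It therefore applies to an explicit iteration for SHVIP, provided that the spaces are finite-dimensional, the constraints are consistent, and the operators are Lipschitz gradients of definable functions.

Three ideas in the proof come from earlier work. We bound lengths by curves of minimal gradient, as in [11, 18]. We use the integrability of the speed of a bounded definable moving set, as in [12]. We also study the points where the radial derivative dominates the spherical one, as in [13, 14]. The main new step is the construction of $R$ in the presence of time dependence.

Section 2 collects facts on definable germs. Section 3 has two subsections: the first proves the main theorem, and the second presents the algorithm and its analysis. Section 4 discusses related problems and the role of the hypotheses.

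## 2 Preliminaries

We equip $\mathbb R^n$ with the usual inner product and norm, and $\nabla$ denotes the gradient in the space variable. An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*, that contains the semi-algebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ must be finite unions of points and intervals. A map is definable if its graph is. We use the following facts freely; see [19, 20].

- *Cell decomposition.* The domain of a definable map splits into finitely many cells on which the map is $C^2$.
- *Uniform monotonicity.* A definable function of one variable is piecewise monotone, and in a definable family the number of pieces is bounded. Hence a uniformly bounded definable family of curves has uniformly bounded lengths.
- *Definable choice.* A definable family of nonempty sets has a definable selection.

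The next lemma is due to Speissegger. It is the case of his theorem on Rolle leaves in which the leaf is the graph of a function of one variable.

**Lemma 2.1** [21] *Every o-minimal structure has an o-minimal expansion, its Pfaffian closure, with the following property. If a $C^1$ function $\kappa$ on an open subset of $\mathbb R^2$ is definable in the expansion, then so is every solution of $\dot\eta=\kappa(t,\eta)$ on an open interval.*

From now on, "definable" refers to the Pfaffian closure of a fixed structure. In particular, $\exp$, real powers and primitives of continuous definable functions of one variable are definable.

A *cut* is a partition of the germs at $+\infty$ of definable functions of $t$ into two classes $\mathcal B<\mathcal A$, each stable under addition of constants. One class may be empty. A *band* of the cut is a set

$$\{(t,\ell):t>t_1,\ \eta_-(t)<\ell<\eta_+(t)\},\qquad \eta_-\in\mathcal B\cup\{-\infty\},\quad\eta_+\in\mathcal A\cup\{+\infty\},$$

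whose finite boundaries are $C^1$. Any two bands contain a third, and vertical translates of bands are bands. By cell decomposition, every definable subset of $\mathbb R^2$ contains a band or misses a band.

Identify two definable maps if they agree on a band. The resulting germs are called *sections*, and the real-valued ones form an ordered field $\mathcal K$. Each element of $\mathcal K$ is $C^1$ and monotone in $\ell$ on some band. For $c\in\mathbb R$, the *shift* $(\tau_c\kappa)(t,\ell)=\kappa(t,\ell+c)$ is an automorphism of this ordered field.

We pass between germs and points in two ways. By cell decomposition, the germs whose graphs lie in a given definable subset of $\mathbb R^3$ form a finite union of points and intervals of $\mathcal K$. By definable choice, a definable property of $(t,\ell,\xi)$ that holds for every section $\xi$ holds for all $\xi$ over some band.

An additive subgroup $J\subset\mathcal K$ is *convex* if $|\delta'|\le|\delta|$ and $\delta\in J$ imply $\delta'\in J$. Convex subgroups are totally ordered by inclusion. We call $J$ *invariant* if it is stable under all shifts, and write $\delta>J$ if $\delta>0$ and $\delta\notin J$. For $\kappa\in\mathcal K$, put

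$$D_\kappa=\partial_t+\kappa\,\partial_\ell,\qquad N_\kappa=\{\delta\in\mathcal K:\ |\delta|\le D_\kappa q\text{ for some bounded }q\in\mathcal K\}.$$

Then $N_\kappa$ is a convex subgroup containing $D_\kappa q$ for every bounded $q$.

**Lemma 2.2** *The following statements hold.*

(i) *If $q\in\mathcal K$ is bounded, then its oscillation and $|\partial_\ell q|$ are arbitrarily small on suitable bands.*

(ii) *Every invariant convex subgroup is closed under $\partial_\ell$.*

(iii) *$N_\kappa\ne\mathcal K$, and $N_\kappa$ contains every definable function of $t$ that is integrable near $+\infty$.*

(iv) *We have $\tau_cN_\kappa=N_{\tau_c\kappa}$. If $\kappa'-\kappa$ lies in a convex subgroup $J$, then $N_{\kappa'}\subset N_\kappa+J$. If $\delta\in N_{\kappa'}$ and $|\kappa'-\kappa|\le|\delta|$, then $\delta\in N_\kappa$.*

(v) *Let $r(t,\ell,\xi)\ge0$ be a definable function on a definable set $X$. If its value on every section of $X$ lies in $N_\kappa$, then over some band $r$ is bounded by one element of $N_\kappa$.*

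*Proof* For $\delta\in\mathcal K$, the monotonicity of $\partial_\ell\delta$ in $\ell$ gives

$$|\partial_\ell\delta|\le|\tau_1\delta-\delta|+|\tau_{-1}\delta-\delta|.\tag{2.1}$$

This proves (ii). A bounded $q$ is arbitrarily close to $\sup\{c\in\mathbb R:c\le q\}$ on suitable bands, so (2.1) also proves (i).

(iii) An integrable definable function has a bounded definable primitive, which gives the second claim. Suppose that $1+\ell^2+|\kappa|\le D_\kappa q$ on a band where $q$ is bounded and $|\partial_\ell q|\le1/2$. Take a definable $\eta$ whose graph eventually lies in this band. Along the graph,

$$D_\kappa q=\tfrac{d}{dt}q(t,\eta)+(\kappa-\dot\eta)\,\partial_\ell q.$$

The bounded definable functions $q(t,\eta)$ and $\arctan\eta$ have derivatives tending to zero. Hence the right side is at most $|\kappa|/2+o(1+\eta^2)$, a contradiction.

(iv) The first claim follows from the definition. The others follow from (i) and the identity $D_{\kappa'}q=D_\kappa q+(\kappa'-\kappa)\partial_\ell q$.

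(v) We may assume that the fibres of $X$ are nonempty. Take $\delta>N_\kappa$ and a section on which $r\ge\frac12\min(\sup_\xi r,\delta)$. This minimum lies in $N_\kappa$, so it equals $\sup_\xi r$. □

We use the same language with rays $(t_1,\infty)$ in place of bands and $d/dt$ in place of $D_\kappa$. The first claim of (i) and statements (iii) and (v) remain true; in this case $1$ lies outside the corresponding subgroup.

## 3 Exact asymptotics and convergence results

In this section we prove the main theorem and then apply it to an iterative method for SHVIP.

### 3.1 Time-dependent gradient systems

**Theorem 3.1** *Let $F:(t_0,\infty)\times\mathbb R^n\to\mathbb R$ be definable and $C^1$. Let $\omega>0$ be definable and integrable near $+\infty$. Let $x:(t_0,\infty)\to\mathbb R^n\setminus\{0\}$ be continuous and piecewise $C^1$, with*

$$\|\dot x(t)+\nabla F(t,x(t))\|\le\omega(t)\|x(t)\|.\tag{3.1}$$

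*Then there are a unit vector $u$ and a positive function $R$, definable in the Pfaffian closure, such that $x/R$ has finite length on some ray and converges to $u$. In particular, $x/\|x\|$ has finite length on that ray.*

We may assume that $\omega$ is continuous. Put

$$\Phi(t,\eta,\zeta;y)=e^{-2\eta}F(t,e^\eta y)+\tfrac12\zeta\|y\|^2.$$

For a $C^1$ function $\eta(t)$, the rescaled curve $y=e^{-\eta}x$ satisfies

$$\|\dot y+\nabla\Phi(t,\eta,\dot\eta;y)\|\le\omega\|y\|.$$

We use two kinds of rescaling.

(R) The function $\eta$ is definable. We put $z=t$ and work on rays.

(B) A cut and $\kappa\in\mathcal K$ are given, and $\eta$ is any solution of $\dot\eta=\kappa(t,\eta)$. We put $z=(t,\eta)$ and work on bands.

In both cases $\Phi$ becomes a definable function of $(z,y)$. We write $v(t)=\Phi(z(t);y(t))$.

**Lemma 3.2** *There is a constant $M$, depending only on $F$, with the following property. In case (R) or (B), there are a ray or band $Z$ and a definable $\Psi:Z\times\mathbb R\to[0,M+1]$, nondecreasing in its last variable, such that*

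$$\int_s^{s'}\|\dot y\|\,dt\le\Psi(z(s),v(s))-\Psi(z(s'),v(s'))$$

*whenever $z(t)\in Z$ and $\|y(t)\|\le1$ on $[s,s']$.*

*Proof* All points $y$ below lie in the closed unit ball. Choose definably a point $\xi(t,\eta,\zeta,v)$ minimizing $\|\nabla\Phi\|$ on each nonempty level set $\{\Phi=v\}$. Put

$$\psi=\int_{-\infty}^v\|\partial_v\xi\|_1,$$

where the integrand is zero on empty levels. This is a finite sum of increments of monotone coordinates of $\xi$. Hence $\psi$ is definable and bounded by a constant $M$ depending only on $F$. Differentiating $\Phi(\xi)=v$ shows that, except on finitely many levels,

$$\psi_v\|\nabla\Phi\|\ge1\quad\text{on }\{\Phi=v\}.\tag{3.2}$$

Now regard everything as a function of $z$. Let $D$ be the derivation and $N$ the subgroup belonging to the case considered. Over some $Z$, the function $\psi$ is $C^1$ and satisfies (3.2) outside finitely many disjoint graphs $v=U(z)$, which we call walls. Off the walls, put $w=-D\psi/\psi_v$.

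For a section $y(z)$ avoiding the walls, let $v(z)=\Phi(z;y(z))$ and $q(z)=\psi(z,v(z))$. Then

$$Dv=D\Phi+\langle\nabla\Phi,Dy\rangle,\qquad Dq=\psi_v\,(Dv-w),\tag{3.3}$$

where $D\Phi$ is taken at fixed $y$. By (3.2), $|D\Phi-w|\le(|Dq|+\|Dy\|)\|\nabla\Phi\|$. Since $q$ and $y$ are bounded, Lemma 2.2(v) gives $0\le\mu_0\in N$ with

$$|D\Phi-w|\le\mu_0\|\nabla\Phi\|\quad\text{off the walls}.\tag{3.4}$$

Put $\mu=\mu_0+\omega$ and

$$\chi=\int_{-\infty}^v\min(\psi_v,1/\mu).$$

This function is definable, being a finite sum of increments of $\psi$ and $v/\mu$. It takes values in $[0,M]$ and is $1/\mu$-Lipschitz in $v$. Add walls so that it is $C^1$ between them. For a section $v(z)$ off the walls, the second identity in (3.3) gives

$$D\chi+w\chi_v=D[\chi(z,v(z))]-(\chi_v/\psi_v)\,Dq\in N.$$

By Lemma 2.2(v) and the first identity in (3.3), there is $0\le\nu\in N$ such that

- $|D\chi+w\chi_v|\le\nu$ off the walls;
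- for each wall $U$, we have $|D[\chi(z,U(z))]|\le\nu$;
- $|D\Phi-DU|\le\nu\|\nabla\Phi\|$ at the points of $\{\Phi=U\}$ where $\nabla\Phi\ne0$.

Consider the continuous function $W(t)=\chi(z(t),v(t))$. Off the walls, (3.4) gives $\dot v-w\le\|\nabla\Phi\|(\mu-\|\nabla\Phi\|)$. Hence

$$\dot W\le\nu+\chi_v\|\nabla\Phi\|\,(\mu-\|\nabla\Phi\|)\le\nu+\mu-\|\nabla\Phi\|.$$

Indeed, $\chi_v\|\nabla\Phi\|$ is at least $1$ when $\|\nabla\Phi\|\ge\mu$, and at most $1$ otherwise.

The times at which $v=U$ and $\dot v\ne DU$ are isolated. At the other wall times, apart from corners of $x$, the Lipschitz property gives $\dot W=D[\chi(z,U(z))]\le\nu$. At those times $\dot v=DU$ also gives $\|\nabla\Phi\|\le\nu+\omega$. Thus $\dot W+\|\dot y\|\le2\nu+2\mu$ outside a countable set.

Choose a bounded $q_1$ with $Dq_1\ge2\nu+2\mu$. After subtracting a constant and shrinking $Z$, we have $-1\le q_1\le0$. Then $\Psi=\chi-q_1$ has the required properties. □

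Next we introduce polar coordinates $x=e^\ell\theta$, $\|\theta\|=1$. Fix $\varepsilon=1/(50(M+1))$ and put

$$G(t,\ell,\theta)=e^{-2\ell}F(t,e^\ell\theta),\qquad a=\varepsilon\|\nabla_\theta G\|,\qquad b=-2G-\partial_\ell G,$$

where $\nabla_\theta$ is the gradient on the sphere. Then (3.1) gives

$$|\dot\ell-b|\le\omega,\qquad\|\dot\theta+\nabla_\theta G\|\le\omega.\tag{3.5}$$

Define

$$d(t,\ell,\zeta)=\min_\theta\big(a+|b-\zeta|\big).$$

This measures how far the system is from having a purely radial motion with velocity $\zeta$. Given a cut, $d$ defines a map $\mathcal K\to\mathcal K$.

For $U\in\mathcal K$, put $\Lambda U=-2U-\partial_\ell U$. Let $\theta(t,\ell)$ be a section and let $U$ be the value of $G$ on it. The chain rule and Lemma 2.2(i) give, on this section,

$$|\Lambda U-b|=|\langle\nabla_\theta G,\partial_\ell\theta\rangle|\le a/2.\tag{3.6}$$

Choose definably a minimizer $\vartheta(t,\ell,\zeta)$ in the definition of $d$. There are finitely many germs, called *breakpoints*, between which $d$ and the coordinates of $\vartheta$ are $C^1$ and monotone in $\zeta$.

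**Lemma 3.3** *Let $J$ be an invariant convex subgroup of $\mathcal K$.*

(i) *If $[\kappa_1,\kappa_2]$ contains no breakpoint and $d$ maps it into $J$, then $\kappa_2-\kappa_1\in J$.*

(ii) *If $\{0\}\ne J\ne\mathcal K$ and $\kappa\in\mathcal K$, then there are $0<\gamma_1\in J$ and $\gamma_2>J$ such that $d(\kappa\pm\gamma)\ge\gamma/4$ for all $\gamma\in[\gamma_1,\gamma_2]$.*

*Proof* Let $V(\zeta)$ be the value of $G$ at $\vartheta(\zeta)$. By (3.6),

$$|\Lambda V(\kappa')-\kappa'|\le d(\kappa')\quad\text{for all }\kappa'\in\mathcal K.\tag{3.7}$$

On an interval without breakpoints, $\vartheta$ has length at most $2n$. Therefore

$$|V(\kappa_2)-V(\kappa_1)|\le\frac{2n}{\varepsilon}\max\{d(\kappa_1),d(\kappa_2)\}.\tag{3.8}$$

Since $\Lambda J\subset J$ by Lemma 2.2(ii), these estimates prove (i).

(ii) We treat the plus sign. The minus sign is symmetric, and the two resulting intervals can be intersected. The group $J$ has no largest element, and there is no smallest element above it. So we can choose $0<\gamma_1\in J$ and $\gamma_2>J$ such that $[\kappa+\gamma_1,\kappa+\gamma_2]$ has no breakpoint, and the desired inequality either holds throughout or fails throughout. Suppose that it fails. Put

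$$U=V(\kappa+\gamma_1),\qquad\delta_1=V(\kappa+2\gamma_1)-U,\qquad\delta_2=V(\kappa+\gamma_2)-U.$$

By (3.8), $\delta_1\in J$. By (3.7), $\Lambda\delta_2\ge\frac34\gamma_2-\frac54\gamma_1>J$, so $\delta_2\notin J$.

Let $E=e^{2\ell}(G-U)$. Over some band, at every point $\vartheta(\kappa+\gamma)$ with $2\gamma_1\le\gamma\le\gamma_2$, we have $b-\Lambda U-a\ge\frac34\gamma-\frac54\gamma_1>0$. Since $\partial_\ell E=-e^{2\ell}(b-\Lambda U)$, these points satisfy

$$|\partial_\ell E|>\varepsilon\|\nabla_\theta E\|.\tag{3.9}$$

For real $t$ and $w$, let $X_{t,w}$ be the set of those $\ell$ in this band for which some $\theta$ satisfies $E=w$ and (3.9). Choose such a $\theta$ definably in $(t,w,\ell)$. Differentiating $E=w$ gives $\|\partial_\ell\theta\|\ge\varepsilon$, except at finitely many $\ell$. The curves $\ell\mapsto\theta$ have uniformly bounded lengths. Hence all sets $X_{t,w}$ have measure at most some real $L>0$.

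As $J$ is invariant, on some band we have

$$\max_{|c|\le L}e^{2c}|\tau_c\delta_1|<\min_{|c|\le L}e^{2c}|\tau_c\delta_2|.$$

Fix $(t,\ell_0)$ in a sufficiently small band. Choose $w$ of the same sign as $\delta_2$, with $e^{-2\ell_0}|w|$ strictly between these two numbers. The intermediate value theorem in $\gamma$ gives $[\ell_0-L,\ell_0+L]\subset X_{t,w}$, a contradiction. □

*Proof of Theorem 3.1* Write $\ell(t)=\log\|x(t)\|$. It suffices to find a definable $\eta$ for which $\limsup(\ell-\eta)$ is finite. Indeed, after adding a constant to $\eta$, the curve $y=e^{-\eta}x$ eventually lies in the unit ball. By Lemma 3.2 it has finite length. Its limit $y_\infty$ is nonzero, and we take $R=\|y_\infty\|e^\eta$.

Suppose that no such $\eta$ exists. Then

$$\mathcal B=\{\eta:\limsup(\ell-\eta)=+\infty\},\qquad\mathcal A=\{\eta:\ell-\eta\to-\infty\}$$

is a cut. The point $(t,\ell(t))$ visits every band at arbitrarily large times and eventually stays below its upper boundary. We say that a statement about the curve holds *near the cut* if it holds whenever $(t,\ell(t))$ lies in some fixed band.

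*Step 1.* We claim that there are no $\kappa\in\mathcal K$, real $c\ge0$, and germ $m\ge0$ with all its shifts in $N_\kappa$, such that

$$\min(\tau_{-c}\kappa,\tau_c\kappa)-9a-m\le b\le\max(\tau_{-c}\kappa,\tau_c\kappa)+9a+m\tag{3.10}$$

near the cut.

Suppose otherwise. Let $\eta$ solve $\dot\eta=\kappa(t,\eta)$, and consider a time interval on which $c\le|\ell-\eta|\le c+1$. The functions $\eta+c+1$ and $\eta-c$ solve the equations of two fixed shifts of $\kappa$. Rescaling by one of them gives $e^{-1}\le\|y\|\le1$ on the interval. If the graph of $\eta$ lies in a small enough band $Z$, Lemma 3.2 therefore gives $\int\|\dot\theta\|\le e(M+1)$. Moreover,

$$m(t,\ell)+2\omega\le(\tau_{c+1}m+\tau_{-c-1}m)(t,\eta)+2\omega\le\tfrac{d}{dt}q(t,\eta)$$

for a bounded germ $q$, whose oscillation on $Z$ may be taken below $1/2$. Since $9\varepsilon e(M+1)<1/2$, (3.5) yields

$$\int(9a+m+\omega)\,dt<1\tag{3.11}$$

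on every such interval.

Shrink $Z$ so that (3.10) holds there and $\kappa$ is $C^1$ and monotone in $\ell$. Let $Z'$ be a band whose vertical $(c+2)$-neighbourhood lies in $Z$. Let $(t,\ell(t))\in Z'$ on $[s,s']$.

If $\kappa$ is nonincreasing in $\ell$, solve for $\eta$ forward from $\eta(s)=\ell(s)$. Whenever $c<|\ell-\eta|\le c+1$, (3.10) gives

$$\tfrac{d}{dt}|\ell-\eta|\le9a+m+\omega.$$

By (3.11), $\eta$ exists on $[s,s']$ and satisfies $|\ell-\eta|\le c+1$ there. If $\kappa$ is nondecreasing, the same argument applies backward from $s'$.

If $(t,\ell(t))$ eventually stays in $Z'$, fix $s$ and let $s'\to\infty$. Compactness of the initial values gives a solution with $|\ell-\eta|\le c+1$ on a ray. It is definable by Lemma 2.1, contrary to our assumption.

Otherwise, $Z'$ has a lower boundary $\eta_-\in\mathcal B$, which the curve meets at arbitrarily large times. There are then arbitrarily late intervals spent in $Z'$ on which $\ell-\eta_-$ equals $1$ at both ends and exceeds $2c+5$ in between. The corresponding solutions cross the graph of $\eta_-+c+3$ in both directions. However, $\kappa(t,\eta_-+c+3)-\dot\eta_-$ is eventually positive, negative or zero. In the first two cases only one direction of crossing is possible, and in the third uniqueness forbids crossing. This proves the claim.

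*Step 2.* Define

$$\mathcal L=\{\kappa\in\mathcal K:b\ge\kappa-a\text{ near the cut}\},\qquad\mathcal U=\{\kappa\in\mathcal K:b\le\kappa+a\text{ near the cut}\}.$$

Call $\kappa$ *nonresonant* if $d(\kappa)\notin N_\kappa$. We claim that every nonresonant $\kappa$ lies in $\mathcal L\cup\mathcal U$.

For each $(t,\ell)$, consider the compact sets of values

$$Y_\pm=\{G(t,\ell,\theta):\pm(b-\kappa)\ge a\}.$$

If $U$ is a section of $Y_\pm$, then (3.6) gives $\pm(\Lambda U-\kappa)\ge d(\kappa)/4>0$. So $Y_+$ and $Y_-$ are disjoint over a band. Choose finitely many germs $U_i$ outside $Y_+\cup Y_-$, such that none of the intervals into which they divide the line meets both sets.

Fix $U=U_i$. On $\{G=U\}$ we have $|b-\kappa|<a$, and hence $d(\kappa)\le2a$. We show that, over some band, every point of $\{G=U\}$ satisfies

$$(\partial_t+b\,\partial_\ell)(G-U)+\omega|\partial_\ell(G-U)|+\omega\|\nabla_\theta G\|<\|\nabla_\theta G\|^2.\tag{3.12}$$

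If not, choose a section $\theta$ on which this fails. On it, $a$ and $b$ are elements of $\mathcal K$. Differentiating $G(t,\ell,\theta(t,\ell))=U(t,\ell)$ and using $\|\partial_\ell\theta\|\le1$, we obtain

$$\|\nabla_\theta G\|\le\|D_b\theta\|+2\omega.$$

Thus $a\in N_b$. Lemma 2.2(iv) gives $a\in N_\kappa$, contradicting nonresonance.

By (3.5) and (3.12), there is a band $Z$ in which each property $G\le U_i$ is preserved forward in time. If $\mathcal B$ is empty, the curve eventually stays in $Z$. Otherwise we must also control its excursions below $Z$.

Choose $\eta\in\mathcal B$ so that the graph of $\eta-1$ eventually lies in $Z$, and apply Lemma 3.2 in case (R). When $\ell=\eta$, we have $v=G+\dot\eta/2$. The bounded definable function $\Psi(t,U_i(t,\eta)+\dot\eta/2)$ has a limit $c_i$.

Consider a late excursion that starts and ends at $\ell=\eta$, stays below it in between, and reaches $\eta-1$. The length of $y$ during this excursion is at least $2(1-e^{-1})>1$. If $G\le U_i$ at the start, then $\Psi\le c_i-1+o(1)$ at the end. The monotonicity of $\Psi$ gives $G<U_i$ there.

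A compact time interval contains only finitely many such excursions, and late excursions that do not reach $\eta-1$ stay in $Z$. So $G\le U_i$ is preserved forward among the large times with $\ell\ge\eta$.

In either case, each property $G\le U_i$ is always true or always false near the cut. Hence $G$ avoids $Y_+$ near the cut, or avoids $Y_-$ near the cut. This proves the claim.

*Step 3.* The sets $\mathcal L$ and $\mathcal U$ are nonempty, since they contain $\min_\theta b$ and $\max_\theta b$, respectively. Put

$$\mathcal M=\bigcup_{c\in\mathbb R}\tau_c\mathcal L.$$

This set is downward closed and stable under shifts. By Step 1 with $m=0$, it misses $\mathcal U$.

It suffices to find nonresonant $\kappa_1\in\mathcal M$ and $\kappa_2\notin\mathcal M$, a germ $\kappa$, and $m\ge0$ with all its shifts in $N_\kappa$, such that

$$|\zeta-\kappa|\le4d(\zeta)+m\quad\text{for all }\zeta\in[\kappa_1,\kappa_2].\tag{3.13}$$

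Indeed, Step 2 then gives $\kappa_1\in\mathcal L$ and $\kappa_2\in\mathcal U$. Near the cut, $b$ is therefore within $a$ of a number $\zeta$ between $\kappa_1$ and $\kappa_2$, and $d(t,\ell,\zeta)\le2a$. Since (3.13) holds pointwise over a band, we get $|b-\kappa|\le9a+m$ near the cut. This contradicts Step 1.

*Step 4.* We construct these germs. The set

$$J_0=\{\delta\in\mathcal K:\mathcal M+|\delta|\subset\mathcal M\}$$

is a proper invariant convex subgroup. Call $\kappa$ *central* if $\kappa-\delta\in\mathcal M$ and $\kappa+\delta\notin\mathcal M$ for every $\delta>J_0$. We note from Lemma 2.2(iv) that, for either sign,

$$\gamma>N_\kappa\ \text{ and }\ d(\kappa\pm\gamma)\ge\gamma/4\quad\Longrightarrow\quad\kappa\pm\gamma\text{ is nonresonant}.\tag{3.14}$$

Suppose first that a central $\kappa$ exists. Its shifts are central, and any two central germs differ by an element of $J_0$. By Lemma 2.2(iii) and (iv), $J=J_0+N_\kappa$ is a nonzero proper invariant convex subgroup. Take $\gamma_1,\gamma_2$ from Lemma 3.3(ii).

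- If $J=N_\kappa$, use the interval $[\kappa-\gamma_2,\kappa+\gamma_2]$ and $m=\gamma_1$.
- Otherwise $J=J_0$, and we increase $\gamma_1$ within $J_0$ so that $\gamma_1>N_\kappa$. Take $m=0$. Use $[\kappa+\gamma_1,\kappa+\gamma_2]$ if $\kappa\in\mathcal M$, and $[\kappa-\gamma_2,\kappa-\gamma_1]$ if $\kappa\notin\mathcal M$.

In each case (3.13) holds, the left endpoint lies in $\mathcal M$, and the right one does not. Both endpoints are nonresonant by (3.14).

Suppose now that no germ is central. Then every element of $\mathcal M$ can be increased by some $\delta>J_0$ without leaving $\mathcal M$. Likewise, every element outside $\mathcal M$ can be decreased by some $\delta>J_0$ without entering it. Hence there are an interval $[\kappa_-,\kappa_+]$ without breakpoints and $\delta>J_0$ such that $\kappa_-+\delta\in\mathcal M$ and $\kappa_+-\delta\notin\mathcal M$. Since $d$ is monotone on this interval, Lemma 3.3(i) gives

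$$\gamma_0:=\min\{d(\kappa_-+\delta),\,d(\kappa_+-\delta)\}>J_0.$$

Put $\delta_0=\min(\tau_{-1}\gamma_0,\tau_1\gamma_0)$. Then $\delta_0>J_0$, and $\tau_c\delta_0\le\gamma_0$ for $|c|\le1$. In $[\kappa_-+\delta,\kappa_+-\delta]$, choose $\kappa\in\mathcal M$ and $\kappa'\notin\mathcal M$ with $\kappa'-\kappa\le\delta_0$. We have $d\ge\gamma_0$ on $[\kappa,\kappa']$.

- If $\gamma_0\notin N_\kappa$, both endpoints are nonresonant by Lemma 2.2(iv). Use $[\kappa,\kappa']$ and $m=0$.
- If $\gamma_0\in N_\kappa$, the stability of $\mathcal M$ under shifts gives $\tau_c\kappa<\kappa+\delta_0$ and $\kappa<\tau_c\kappa+\tau_c\delta_0$. Thus $\tau_c\kappa-\kappa\in N_\kappa$ for $|c|\le1$, and $N_\kappa$ is invariant by Lemma 2.2(iv). Apply Lemma 3.3(ii) with $J=N_\kappa$. Since $\gamma_2>\delta_0$, the interval $[\kappa-\gamma_2,\kappa+\gamma_2]$ and $m=\gamma_1$ meet all the requirements, again by (3.14).

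This completes the proof. □

An extra coordinate allows additive errors, as well as curves that pass through the origin.

**Corollary 3.4** *Let $F$ and $\omega$ be as in Theorem 3.1, and let $\rho>0$ be definable. Let $x:(t_0,\infty)\to\mathbb R^n$ be continuous and piecewise $C^1$, with*

$$\|\dot x+\nabla F(t,x)\|\le\omega\,(\|x\|+\rho).$$

*Then either $x/\rho$ has finite length on some ray, or $x=R\,(u+o(1))$ with $\|u\|=1$, $R$ definable and $R/\rho\to\infty$.*

*Proof* For large $t$, the curve $(x,\rho)$ in $\mathbb R^{n+1}$ satisfies (3.1) with potential $F(t,x)-\dot\rho(t)x_{n+1}$ and error bound $\sqrt2\,\omega$. So $(x,\rho)/R$ has finite length and tends to a unit vector $(u,u_0)$. If $u_0\ne0$, the quotient $x/\rho$ has finite length. If $u_0=0$, the second alternative holds. □

### 3.2 The split hierarchical variational inequality problem

Let $H_1$ and $H_2$ be finite-dimensional Euclidean spaces, and let $A:H_1\to H_2$ be linear. In this subsection we assume the following.

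(H1) The operators $T$ on $H_1$ and $S$ on $H_2$ are nonexpansive, and $C:=\operatorname{Fix}(T)\cap A^{-1}(\operatorname{Fix}(S))$ is nonempty.

(H2) The operators $f$ on $H_1$ and $h$ on $H_2$ are Lipschitz continuous.

(H3) We have $I-T=\nabla g_1$, $I-S=\nabla g_2$, $f=\nabla\phi$ and $h=\nabla\varphi$ for definable $C^1$ functions $g_1,g_2,\phi,\varphi$.

For example, $T$ and $S$ may be projections onto definable closed convex sets, proximity operators of definable closed proper convex functions, or convex combinations of these. The functions $\phi$ and $\varphi$ need not be convex. We denote the solution set of (1.1) by $\Gamma$.

**Algorithm 3.5**

*Initialization:* Choose $\lambda,\alpha>0$ and $\frac12<p<p'\le1$. Put $\lambda_k=\lambda k^{-p}$ and $\alpha_k=\alpha k^{-p'}$. Take any $x_1\in H_1$.

*Iterative step:* Given $x_k$, compute

$$y_k=\lambda_k(I-S)Ax_k+\alpha_kh(Ax_k),\qquad x_{k+1}=x_k-\lambda_k(I-T)x_k-\alpha_kf(x_k)-A^*y_k.$$

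**Remark 3.6** Like Algorithm 3.1 of [3], this method uses each of $T,S,f,h,A,A^*$ once per step. It is a different iteration: the evaluations are made in parallel, the steps are relaxed, and the weights are not summable.

**Theorem 3.7** *Assume (H1)–(H3), and let $\{x_k\}$ be generated by Algorithm 3.5. Then the following statements hold, where $u$ denotes a unit vector and $R$ a positive definable function.*

(i) *Either $\sum\|x_{k+1}-x_k\|<\infty$, or $x_k=R(k)(u+o(1))$ with $R\to\infty$.*

(ii) *In the first case, the limit $x^*$ lies in $C$ and satisfies $\langle f(x^*)+A^*h(Ax^*),x-x^*\rangle\ge0$ for all $x\in C$.*

(iii) *In the first case, either $x_k=x^*$ for all large $k$, or $x_k-x^*=R(k)(u+o(1))$ with $R\to0$.*

(iv) *Suppose that $f$ and $h$ are monotone and $\Gamma\ne\emptyset$. Then $x^*\in\Gamma$ in the first case, and $\Gamma+[0,\infty)u\subset\Gamma$ in the second. In particular, the first case holds if $\Gamma$ is bounded.*

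*Proof* Put $g=g_1+g_2\circ A$, $\Theta=\phi+\varphi\circ A$ and

$$F(t,x)=\lambda t^{-p}g(x)+\alpha t^{-p'}\Theta(x).$$

Then $x_{k+1}=x_k-\nabla F(k,x_k)$. By (H1), $g$ is convex and its set of minimizers is $C$.

For $z\in H_1$, put $\rho_z(t)=\|\nabla g(z)\|+t^{p-p'}\|\nabla\Theta(z)\|$. The map $\nabla F(t,\cdot)$ has Lipschitz constant $O(t^{-p})$, and

$$\|\nabla F(t,x)\|+t\|\partial_t\nabla F(t,x)\|=O(t^{-p})\big(\|x-z\|+\rho_z(t)\big).$$

Let $x(t)$ be the piecewise linear curve with $x(k)=x_k$. For $t\in[k,k+1]$,

$$\|x(t)-x_k\|=O(k^{-p})\big(\|x_k-z\|+\rho_z(k)\big).\tag{3.15}$$

For large $k$, the last bracket is therefore comparable to $\|x(t)-z\|+\rho_z(t)$. Since $p\le1$, we obtain

$$\|\dot x(t)+\nabla F(t,x(t))\|=O(t^{-2p})\big(\|x(t)-z\|+\rho_z(t)\big),\tag{3.16}$$

and $t^{-2p}$ is integrable.

(i) The function $\rho_0$ is bounded, so Corollary 3.4 applies with $\rho=1$.

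(ii) We have $x_{k+1}-x_k=-\lambda_k(\nabla g(x^*)+o(1))$ and $\sum\lambda_k=\infty$. Hence $\nabla g(x^*)=0$, that is, $x^*\in C$. For $z\in C$, the convexity of $g$ gives

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\langle\nabla\Theta(x_k),x_k-z\rangle+\|x_{k+1}-x_k\|^2.$$

Since $\sum\alpha_k=\infty$, this excludes $\langle\nabla\Theta(x^*),x^*-z\rangle>0$.

(iii) Take $z=x^*$ in (3.15) and (3.16). Suppose first that $\nabla\Theta(x^*)=0$, so that $\rho_z=0$. If some $x_k$ equals $x^*$, the sequence stays there. Otherwise (3.15) shows that $x(t)\ne x^*$ for large $t$, and Theorem 3.1 applies to $x-x^*$.

Suppose next that $\nabla\Theta(x^*)\ne0$. Corollary 3.4, applied to $x-x^*$ and $\rho_z$, gives the conclusion unless $x-x^*=o(t^{p-p'})$. In that event $\lambda_k\nabla g(x_k)=o(\alpha_k)$, so

$$x_{k+1}-x_k=-\alpha_k\big(\nabla\Theta(x^*)+o(1)\big).$$

This contradicts convergence, because $\sum\alpha_k=\infty$.

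(iv) Now $\phi$ and $\varphi$ are convex. A point $z\in\Gamma$ minimizes $\phi$ on $\operatorname{Fix}(T)$, and $Az$ minimizes $\varphi$ on $\operatorname{Fix}(S)$. Hence $\Gamma$ is exactly the set of minimizers of $\Theta$ on $C$. The first claim follows from (ii).

In the second case, fix $z\in\Gamma$. If $\langle\nabla F(k,x_k),x_k-z\rangle\ge0$ for all large $k$, then

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+O(k^{-2p})(1+\|x_k-z\|^2),$$

and the sequence is bounded. So, by convexity, $F(k,x_k)\le F(k,z)$ for infinitely many $k$.

Fix $s>0$ and put $z_k=z+s(x_k-z)/\|x_k-z\|$, so that $z_k\to z+su$. For large $k$ among these indices, convexity gives

$$g(z_k)-g(z)+\frac{\alpha_k}{\lambda_k}\big(\Theta(z_k)-\Theta(z)\big)\le0.$$

Since $g(z_k)\ge g(z)$ and $\alpha_k/\lambda_k\to0$, we obtain $\Theta(z+su)\le\Theta(z)$ and $g(z+su)=g(z)$. Thus $z+su\in\Gamma$. □

**Remark 3.8** Without monotonicity, (ii) is the first-order condition for $\phi+\varphi\circ A$ on $C$. We do not claim that it implies the two inequalities of (1.1) separately. When $S=I$ and $h=0$, it is exactly the hierarchical variational inequality for $f$ on $\operatorname{Fix}(T)$.

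## 4 Some related problems

In this section we give two further consequences of Theorem 3.1 and show why its hypotheses are needed.

### 4.1 Multiscale systems with two independent weights

Assume only (H3), and let $\alpha(t)$ and $\beta(t)$ be arbitrary definable $C^1$ functions. Consider a solution on a half-line of

$$\dot x=-(I-T)x-A^*(I-S)Ax-\alpha(t)f(x)-\beta(t)A^*h(Ax).$$

This is a split version of the multiscale systems in [6]. By Corollary 3.4, the solution either has finite length or escapes to infinity with an exact rate and a limiting direction. In particular, one cluster point suffices for convergence. No relation between the two weights is required.

The same method describes how a solution follows a regularization path. Let $x$ solve (1.2) on a half-line, with $F$ definable and $C^1$. Let $\xi$ be any definable curve with $x(t)\ne\xi(t)$ for large $t$. Then $y=x-\xi$ solves (1.2) for the potential $F(t,\xi(t)+y)+\langle\dot\xi(t),y\rangle$. Therefore

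$$x(t)-\xi(t)=R(t)(u+o(1))$$

for a unit vector $u$ and a positive definable $R$.

### 4.2 The gradient conjecture

Let $\phi$ be definable and $C^1$ near $0$, and let a solution of $\dot x=-\nabla\phi(x)$ tend to $0$ through nonzero points. A semi-algebraic cut-off makes $\phi$ globally defined. If the limit is reached at a finite time $t^*$, the substitution $t=t^*-1/s$ gives (1.2) with potential $s^{-2}\phi$.

Theorem 3.1 now shows that the secants $x/\|x\|$ eventually have finite length, in every o-minimal structure. For a globally defined $\phi$, the same argument covers trajectories that tend to infinity. These autonomous conclusions are the subject of [13–15].

### 4.3 The role of the hypotheses

Let $Q$ be the rotation of $\mathbb R^2$ by a right angle. The nonzero solutions of $\dot x=-Qx/t$ turn around the origin forever. Thus the gradient cannot be replaced by a semi-algebraic monotone operator. Similarly, $\dot x=\omega(t)Qx$ satisfies (3.1) with $F=0$, so the theorem fails for every continuous nonintegrable $\omega>0$.

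Definability cannot be replaced by analyticity and strong convexity. For $F(t,x)=\frac12\|x-(\cos t,\sin t)\|^2$, every solution approaches a circular periodic motion.

Finally, the rate need not be definable in the original structure. The semi-algebraic potential $F(t,x)=x^4/(4t)$ on $\mathbb R$ has the solution $x(t)=(2\log t)^{-1/2}$, which is not asymptotic to any semi-algebraic function.
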